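# How Much Can an Intermediate Degree of Sampling Gain in Q(σ,λ)?

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm $Q(\sigma,\lambda)$ moves between pure expectation ($\sigma=0$) and full sampling ($\sigma=1$). Experiments often favor an intermediate or decaying $\sigma$, while existing variance analysis favors $\sigma=0$. We study this conflict for on-policy tabular evaluation in the phased sampling model, keeping track of the noise that accumulates in the table. For acyclic problems and $0<\lambda<1$, we determine exactly how many trajectories one value of $\sigma$ needs to match the cumulative squared error of another on every problem of a given depth. Under a mild step-size condition, every fixed $\sigma$ is matched by $\sigma=0$ or $\sigma=\lambda$ with four times as many trajectories, and four is sharp. On non-degenerate finite-horizon problems, the long-run error is minimized strictly between $0$ and $\lambda$. A schedule with a single switch can beat every fixed $\sigma$ by an unbounded factor. For $\lambda=1$ we also give an exact comparison for the on-line algorithm.

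## 1 Introduction

A temporal-difference (TD) method can either sample the next action or average over it. $Q(\sigma)$ mixes the two choices through a degree of sampling $\sigma$, and De Asis et al. [2018] obtained their best results with intermediate and decaying values. Yang et al. [2018] added eligibility traces. Their $Q(\sigma,\lambda)$ contains Sarsa$(\lambda)$ at $\sigma=1$ and $Q^\pi(\lambda)$ [Harutyunyan et al., 2016] at $\sigma=0$. They found $\sigma=0$ best on a random walk and an intermediate $\sigma$ best on mountain car.

Existing theory points to pure expectation. One-step Expected Sarsa has no more variance than Sarsa [van Seijen et al., 2009], and the variance of a one-step $Q(\sigma)$ update increases with $\sigma$ [Daley and Chan, 2022]. With traces, pure expectation adds a control variate, which helps when the table is accurate [Yang et al., 2019]. These results concern one update from a given table. De Asis and Sutton [2018] observed that the control variate can hurt for long returns and large step sizes. They suspected inaccurate estimates and left the choice of its coefficient open.

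This suggests a quantitative question: *over a whole run, how many samples can one degree of sampling save over another?* Our contributions are as follows.

- We give an exact comparison for each depth (Theorem 1). For $0<\lambda<1$, step size $\alpha$ and $0<\sigma<2\lambda/\alpha$, a value $\sigma'\ne\sigma$ matches $\sigma$ on all acyclic problems exactly when it receives at least
$$\max_{z\in\{0,\ \lambda,\ 2\lambda/\alpha\}}\Big(\frac{\sigma'-z}{\sigma-z}\Big)^2$$
times as many trajectories.
- We deduce a sharp factor of four against the pair $\{0,\lambda\}$. Against the usual extremes $\{0,1\}$, the value $\sigma=\lambda$ can save a factor of order $H/\log H$ at depth $H$ (Corollary 1).
- We prove that an intermediate $\sigma$ is strictly optimal in the long run (Theorem 2), and that a dynamic $\sigma$ can gain an unbounded factor over all fixed values (Theorem 3).
- We give an exact long-run comparison for on-line $Q(\sigma,1)$ (Theorem 4).

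## 2 Framework and Notation

Consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1]$ and rewards of finite variance. Fix a policy $\pi$ under which episodes terminate with probability one, and delete the actions it never takes. A trajectory consists of pairs $X_t=(S_t,A_t)$ and rewards $R_t$. A subscript $x$ means conditioning on $X_0=x$.

For non-terminal pairs $x$ and $y=(s,a)$, let $P(x,y)=\Pr_x(X_1=y)$ and $\pi_y=\pi(a|s)$, and let $\mathbf 1_y$ be the indicator of $y$. For a function $f$ on pairs, put
$$\bar f(s)=\sum_a\pi(a|s)f(s,a),\qquad |f|_s^2=\sum_a\pi(a|s)\big(f(s,a)-\bar f(s)\big)^2 .$$
All functions vanish at the terminal state.

An MDP is *acyclic* if no trajectory repeats a state. It is *layered* if states have integer levels and every non-terminating transition raises the level by one. A finite-horizon problem is layered when time is part of the state.

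A *decision state* has at least two actions. The *depth* $H(x)$ is the largest possible number of decision states among $S_1,S_2,\dots$ when $X_0=x$. The depth of the MDP is $\max_xH(x)$.

### 2.1 Mixed-sampling Return

For $\sigma\in[0,1]$, $\lambda\in(0,1]$ and a table $Q$, the return of $Q(\sigma,\lambda)$ is
$$G=Q(X_0)+\sum_{t\ge0}(\gamma\lambda)^t\delta_t,\qquad 
\delta_t=R_t+\gamma\big[\sigma Q(X_{t+1})+(1-\sigma)\bar Q(S_{t+1})\big]-Q(X_t).$$
If $G'$ is the return from $X_1$, then
$$G=R_0+\gamma\big[(1-\sigma)\bar Q(S_1)+(\sigma-\lambda)Q(X_1)+\lambda G'\big].\tag{1}$$
At $\sigma=\lambda$ the sampled entry $Q(X_1)$ drops out. This gives the return of Peng's $Q(\lambda)$ [Kozuno et al., 2021], used on-policy.

Under a behavior policy $\mu$, the expected return has fixed point $q^{\sigma\mu+(1-\sigma)\pi}$. We therefore take $\mu=\pi$, so that all $\sigma$ estimate the same function. Then $\mathbb E_xG=\mathcal TQ(x)$ for every $\sigma$, where
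$$\mathcal TQ=q^\pi+M(Q-q^\pi),\qquad M=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}\gamma^jP^j .$$
The matrix $M$ has spectral radius less than one.

### 2.2 Phased Learning

We use the phased model of Kearns and Singh [2000], also used for variance analysis by Pan and Schölkopf [2026], with a step size $\alpha\in(0,1]$. Start from $Q_0=0$. In phase $k$, draw $m$ independent trajectories from every pair $x$, compute their returns $G_1,\dots,G_m$ using $Q_k$, and set
$$Q_{k+1}(x)=(1-\alpha)Q_k(x)+\frac\alpha m\sum_{j=1}^mG_j .$$
For a weight vector $w$, the *cumulative error* is
$$\mathcal E_K(\sigma,m)=\sum_{k=1}^K\mathbb E\big[(w^\top(Q_k-q^\pi))^2\big].$$
Sums of such quantities include every weighted mean squared error of action values or state values.

**Definition 1.** With $\alpha,\gamma,\lambda$ fixed, $(\sigma',m')$ *matches* $(\sigma,m)$ on an MDP if $\mathcal E_K(\sigma',m')\le\mathcal E_K(\sigma,m)$ for all $K$ and $w$.

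Throughout, we write
$$\rho=1-\alpha,\qquad \eta=\frac{\alpha}{2-\alpha},\qquad p=\frac{2\lambda}{\alpha},\qquad \kappa=\frac{\eta(\sigma-\lambda)^2}{\lambda^2m},\qquad g_i=(1-\rho^2)\rho^{2i},$$
with $0^0=1$. Thus $\sum_{i\ge0}g_i=1$ and $\eta g_i=\alpha^2\rho^{2i}$. Primed quantities refer to $(\sigma',m')$.

## 3 Variance of the Mixed-sampling Return

In this section we derive a recursion for the variance of the returns, and then an identity that compares its coefficients for different $\sigma$.

### 3.1 Variance Recursion

For sequences indexed from zero, define
$$(f*u)_k=\sum_{i<k}f_iu_{k-1-i},\qquad (D_\sigma\phi)_k=\sigma\phi_k+\frac p2(\phi_{k+1}-\phi_k).$$
Let $\Phi=\rho I+\alpha M$ and $\phi^y_i=\Phi^i\mathbf 1_y$. The mean $q_k=\mathbb EQ_k=q^\pi-\Phi^kq^\pi$ depends on neither $\sigma$ nor $m$.

Put $v_k(x)=\mathbb E[\operatorname{Var}_x(G\mid Q_k)]$, and let $\xi_k(x)$ be the average return from $x$ in phase $k$ minus $\mathcal TQ_k(x)$. These variables are centered and pairwise uncorrelated, with variances $v_k(x)/m$. Unrolling the update gives
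$$Q_k=q_k+\alpha\sum_{i<k}\sum_y\xi_{k-1-i}(y)\,\phi_i^y,\tag{2}$$
and hence
$$\mathcal E_K(\sigma,m)=\sum_{k=1}^K\Big[(w^\top(q_k-q^\pi))^2+\frac{\alpha^2}m\sum_y\big((w^\top\phi^y)^2*v(y)\big)_k\Big].\tag{3}$$

**Lemma 1.** *The sequences $v(x)=(v_k(x))_{k\ge0}$ satisfy*
$$v(x)=b^\sigma(x)+\frac1m\sum_yW^\sigma(x,y)*v(y)+\gamma^2\lambda^2\sum_yP(x,y)v(y),\tag{4}$$
*where, with $q=(q_k)_{k\ge0}$,*
$$b_k^\sigma(x)=\tau_k(x)+\gamma^2\mathbb E_x|(D_\sigma q)_k|^2_{S_1},\qquad 
W_i^\sigma(x,y)=\omega_i(x,y)+\alpha^2\gamma^2\mathbb E_x|(D_\sigma\phi^y)_i|^2_{S_1}.$$
*The terms*
$$\tau_k(x)=\operatorname{Var}_x\big[R_0+\gamma\overline{(D_1q)_k}(S_1)\big],\qquad \omega_i(x,y)=\alpha^2\gamma^2\operatorname{Var}_x\big[\overline{(D_1\phi^y)_i}(S_1)\big]$$
*depend on neither $\sigma$ nor $m$.*

*Proof.* Fix $Q$ and let $U=\mathcal TQ$. Apply the law of total variance to (1), conditioning first on $(R_0,S_1)$ and then on $A_1$:
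$$\begin{aligned}\operatorname{Var}_xG={}&\operatorname{Var}_x\big[R_0+\gamma((1-\lambda)\bar Q+\lambda\bar U)(S_1)\big]\\&+\gamma^2\mathbb E_x|\sigma Q+\lambda(U-Q)|_{S_1}^2+\gamma^2\lambda^2\sum_yP(x,y)\operatorname{Var}_yG.\end{aligned}\tag{5}$$
The first two terms are quadratic in $Q$. Substitute (2) and take expectations; all cross terms vanish. It remains to use $\mathcal Tq_k-q_k=(q_{k+1}-q_k)/\alpha$ and $(M-I)\phi^y_i=(\phi^y_{i+1}-\phi_i^y)/\alpha$. ∎

Equation (5) is a standard type of variance decomposition [Jiang and Li, 2016; Yang et al., 2019]. Exact second-moment recursions for TD learning go back to Singh and Dayan [1998].

Suppose now that the MDP is acyclic, and let $y=(s,a)$. At the state $s$ we have $\phi_i^y=\rho^i\mathbf 1_y$, so
$$|(D_\sigma\phi^y)_i|_s^2=(\sigma-\lambda)^2\rho^{2i}\pi_y(1-\pi_y).$$
Define $\widetilde W^\sigma(x,y)$ like $W^\sigma(x,y)$, with the expectation in its second term restricted to the event $S_1\ne s$. Then (4) becomes
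$$v(x)=b^\sigma(x)+\frac1m\sum_y\widetilde W^\sigma(x,y)*v(y)+\gamma^2\lambda^2\sum_yP(x,y)\big[v(y)+\kappa(1-\pi_y)\,g*v(y)\big].\tag{6}$$
Only pairs $y$ that can occur strictly after $x$ contribute. For a deterministic schedule $(\sigma_k)$, the same proof gives the $k$-th coordinate of (6) with $\sigma_k$ in place of $\sigma$.

### 3.2 Comparison of Partial Sums

Write $f\preceq u$ if $\sum_{k<N}f_k\le\sum_{k<N}u_k$ for every $N$. Since
$$\sum_{k<N}(f*u)_k=\sum_if_i\sum_{j<N-1-i}u_j,$$
convolution of nonnegative sequences preserves $\preceq$ in each argument. Also $g*u\preceq u$ for $u\ge0$.

The next identity is summation by parts, familiar from energy estimates for linear systems.

**Lemma 2.** *Let $|\cdot|$ be a seminorm given by a semi-inner product, and put $\phi_k^\pm=(\phi_{k+1}\pm\phi_k)/2$. Then*
$$\sum_{k<N}|(D_\sigma\phi)_k|^2=\sigma^2\sum_{k<N}|\phi^+_k|^2+(p-\sigma)^2\sum_{k<N}|\phi^-_k|^2+\frac{\sigma(p-\sigma)}2\big(|\phi_N|^2-|\phi_0|^2\big).\tag{7}$$
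*If $|\phi_0|=0$ and $0<\sigma<p$, then $|D_{\sigma'}\phi|^2\preceq c\,|D_\sigma\phi|^2$, where*
$$c=\max\Big\{\Big(\frac{\sigma'}\sigma\Big)^2,\Big(\frac{p-\sigma'}{p-\sigma}\Big)^2\Big\}\ge1.\tag{8}$$

*Proof.* We have $D_\sigma\phi=\sigma\phi^++(p-\sigma)\phi^-$ and $4\langle\phi_k^+,\phi_k^-\rangle=|\phi_{k+1}|^2-|\phi_k|^2$. Expanding and summing gives (7). Under the additional assumptions, its three terms are nonnegative. Replacing $\sigma$ by $\sigma'$ multiplies each coefficient by a number of absolute value at most $c$. ∎

## 4 Comparing Two Degrees of Sampling

We first describe the MDPs that will turn out to be extremal, and then prove the comparison theorem.

### 4.1 Ladder MDPs

A *ladder* of height $h$ and width $n\ge2$ has states $s_0,\dots,s_h$. The state $s_0$ has one action, giving a pair $x_0$. Each other state has $n$ equally likely actions. For $l<h$, all actions at $s_l$ lead to $s_{l+1}$ with reward zero. There are two possible endings.

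**Coin** ($h\ge1$). Every action at $s_h$ terminates with a fair random reward $\pm1$. The depth is $h$.

**Fork** ($h\ge0$). Every action at $s_h$ leads, with reward zero, to a state with two equally likely actions. These begin two deterministic paths without further choices, with rewards $r_0,\dots,r_\ell$ and $-r_0,\dots,-r_\ell$. The depth is $h+1$. The table entries of the two actions are deterministic numbers $\pm\phi_k$, independent of $\sigma$ and $m$. We call $\phi$ the *signal* of the fork.

On a ladder we always take $w=\mathbf 1_{x_0}$. The norm $\|\cdot\|$ is the $\ell^2$ norm.

**Lemma 3.** *The pairs at $s_l$ share a variance sequence $v^{(l)}$. We have $v_k^{(h)}=1$ for a coin and $v_k^{(h)}=\gamma^2(D_\sigma\phi)_k^2$ for a fork. Moreover,*
$$v^{(l-1)}=\gamma^2\lambda^2\big[v^{(l)}+\kappa(1-\tfrac1n)\,g*v^{(l)}\big],\qquad 
\mathcal E_K\ge\frac\eta m\sum_{k=1}^K(g*v^{(0)})_k,\tag{9}$$
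*with equality in the last relation when $h=0$. These statements also hold coordinatewise for schedules.*

*For constant $\sigma$, put $\Lambda=\frac\eta m[\gamma^2\lambda^2(1+\kappa)]^h$. Then*
$$\lim_{n\to\infty}\lim_{K\to\infty}\frac{\mathcal E_K}K=\Lambda\quad\text{(coin)},\qquad 
\lim_{n\to\infty}\mathcal E_\infty=\Lambda\gamma^2\|D_\sigma\phi\|^2\quad\text{(fork, }\phi\in\ell^2).\tag{10}$$

*Proof.* The values of $v^{(h)}$ follow from (5). The rows of $M$ at $s_l$ are identical, so $|q_k|_{s_l}=0$, and $|\phi_i^y|_{s_l}=0$ unless $y$ belongs to $s_l$. Transitions into $s_l$ are deterministic and have zero reward. Thus the first two terms of (6) vanish at $s_{l-1}$, which gives the recursion.

By symmetry, $q_k(x_0)=q^\pi(x_0)=0$. The term $y=x_0$ in (3) is the stated lower bound. Pairs on the fork paths contribute nothing.

For $y$ at $s_l$ with $l\ge1$, the sequence $n\phi_i^y(x_0)$ is square summable in $i$ and independent of $n$. These $hn$ pairs therefore contribute $O(1/n)$ to either quantity in (10). Finally, convolution with $g$ preserves limits and total sums, so (9) gives (10). ∎

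**Lemma 4.** *If $\lambda<1$, the square-summable fork signals are dense in $\{\phi\in\ell^2:\phi_0=0\}$.*

*Proof.* Let $z_0,\dots,z_\ell$ be the pairs of the first path. The rewards can be chosen to give any values $q^\pi(z_j)$. Take $q^\pi(z_0)=0$. Then
$$\phi_k=-\sum_{i=1}^{\min(k,\ell)}\binom ki\rho^{k-i}\alpha^i(M^iq^\pi)(z_0).$$
We have $M^i(z_0,z_j)=0$ for $j<i$, and $M^i(z_0,z_i)=(\gamma(1-\lambda))^i>0$. Hence the numbers $(M^iq^\pi)(z_0)$, $1\le i\le\ell$, can be prescribed freely. Every finite linear combination of the sequences $\big(\binom ki\rho^{k-i}\big)_k$, $i\ge1$, is therefore a signal.

We finish with the usual completeness argument for discrete Laguerre sequences. Suppose $u\in\ell^2$ has $u_0=0$ and is orthogonal to all these sequences. The function $\sum_ku_kz^k$ is analytic in the unit disk, and all its derivatives of positive order vanish at $\rho$. It is constant, so $u=0$. ∎

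### 4.2 Exact Comparison

**Theorem 1 (Exact comparison).** *Let $0<\sigma<p$ and $H\ge1$. Define $c$ by (8), and put*
$$\theta=\max\Big\{1,\frac{1+\kappa'}{1+\kappa}\Big\}.$$
*Then $(\sigma',m')$ matches $(\sigma,m)$ on every acyclic MDP of depth at most $H$ if*
$$\frac{m'}m\ge\max\{c,\theta\}\,\theta^{H-1}.\tag{11}$$
*For $\lambda<1$, condition (11) is also necessary.*

*Proof.* **Step 1: Coefficients.** We have $|q_0|_s=0$ for all $s$, and $|\phi^y_0|_s=0$ whenever $y$ does not belong to $s$. Since $c\ge1$, Lemma 2 gives
$$b^{\sigma'}(x)\preceq c\,b^\sigma(x),\qquad \widetilde W^{\sigma'}(x,y)\preceq c\,\widetilde W^\sigma(x,y).\tag{12}$$
If $H(x)=0$, then $|\cdot|_{S_1}=0$, and (12) holds with $1$ in place of $c$.

**Step 2: Sufficiency.** Let $C_0=1$ and $C_h=\max\{c,\theta\}\theta^{h-1}$ for $h\ge1$. We prove
$$v'(x)\preceq C_{H(x)}\,v(x)\tag{13}$$
by induction backward from termination. Let $h=H(x)$. For each later pair $y$, induction and (11) give $v'(y)/m'\preceq v(y)/m$. By Step 1, the first two terms of (6) for $v'$ are bounded, in the order $\preceq$, by $C_h$ times those for $v$.

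Now consider the bracket in (6) for a pair $y$ with $P(x,y)>0$. If $\pi_y=1$, it equals $v(y)$, and $H(y)\le h$ gives the required bound.

If $\pi_y<1$, then $H(y)\le h-1$. Let $V$ and $Z$ be the sums of the first $N$ terms of $v(y)$ and $(1-\pi_y)g*v(y)$. Then $0\le Z\le V$. The corresponding partial sum of the primed bracket is at most
$$C_{h-1}(V+\kappa'Z)\le C_{h-1}\theta(V+\kappa Z)\le C_h(V+\kappa Z).$$
The first inequality is affine in $Z$ and holds at $Z=0$ and $Z=V$.

This proves (13). Consequently $v'(x)/m'\preceq v(x)/m$ for all $x$, and (3) gives the claim.

**Step 3: Necessity.** Let $\lambda<1$, assume matching at depth $H$, and put $\vartheta=(1+\kappa')/(1+\kappa)$. Applying (10) to coins of height $H$ and forks of height $h\le H-1$ gives
$$\frac{m'}m\ge\vartheta^H,\qquad \frac{m'}m\|D_\sigma\phi\|^2\ge\vartheta^h\|D_{\sigma'}\phi\|^2.$$
The operators $D_\sigma$ and $D_{\sigma'}$ are bounded on $\ell^2$. By Lemma 4, the second inequality extends to every $\phi\in\ell^2$ with $\phi_0=0$.

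Take $\phi_k=1$ for $1\le k\le N$ and zero elsewhere. Then $\|D_\sigma\phi\|^2=N\sigma^2+O(1)$. With $(-1)^k$ in place of $1$, it equals $N(p-\sigma)^2+O(1)$. Letting $N\to\infty$ gives $m'/m\ge c\vartheta^h$. The cases $h=0$ and $h=H-1$, together with the coin inequality, give (11). ∎

**Remark 1.** Theorem 1 omits $\sigma=0$ and $\sigma\ge p$. In these cases, if $\lambda<1$ and $\sigma'\ne\sigma$, no $m'$ suffices even at depth one.

To see this, take $\phi_k=(1-2\sigma/p)^{k-1}$ for $1\le k\le K$ and zero elsewhere. Then $\sum_{k<K}(D_\sigma\phi)_k^2=p^2/4$, while the sum for $\sigma'$ is at least $(K-1)(\sigma'-\sigma)^2$. On a fork of height zero, (9) shows that $m\mathcal E_K$ lies between $\alpha^2\gamma^2$ and $\eta\gamma^2$ times this sum. Approximate $\phi$ using Lemma 4 and let $K$ grow.

**Corollary 1.**

*(a) Let $\lambda<1$, $0<\sigma<p$ and $\sigma'\ne\sigma$. Then $(\sigma',m')$ matches $(\sigma,m)$ on all acyclic MDPs if and only if*
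$$\frac{m'}m\ge\max_{z\in\{0,\lambda,p\}}\Big(\frac{\sigma'-z}{\sigma-z}\Big)^2,$$
*where the right side is infinite at $\sigma=\lambda$.*

*(b) Suppose $\alpha\le2\lambda/(2-\lambda)$, which always holds when $\lambda\ge2/3$. On every acyclic MDP, $(\sigma,m)$ is matched by $(0,4m)$ if $0<\sigma\le\lambda/2$, and by $(\lambda,4m)$ if $\sigma\ge\lambda/2$. The step-size condition is needed only for $\sigma>\lambda$.*

*(c) If $\lambda<1$ and $m'<4m$, there is a single choice of layered MDP, $w$ and $K$ for which $(\lambda/2,m)$ has smaller error than both $(0,m')$ and $(\lambda,m')$.*

*(d) Let $\lambda<1$, and fix $m$ and $\sigma'\ne\lambda$. As $H\to\infty$, the least $m'$ for which $(\sigma',m')$ matches $(\lambda,m)$ on all acyclic MDPs of depth at most $H$ is*
$$(1+o(1))\,\frac{\eta(\sigma'-\lambda)^2}{\lambda^2}\,\frac H{\log H}.$$

*Proof.* (a) Condition (11) holds for all $H$ exactly when $\kappa'\le\kappa$ and $m'/m\ge c$.

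(b) If $\sigma\le\lambda/2$ and $(\sigma',m')=(0,4m)$, then $\kappa'\le\kappa$. Also $c\le16/9$, because $p\ge2\lambda$. If $\sigma'=\lambda$, then $\kappa'=0$. For $\lambda/2\le\sigma\le\lambda$ we have $c=(\lambda/\sigma)^2\le4$. For $\sigma>\lambda$, the step-size condition gives $p\ge2\sigma-\lambda>\sigma$, so $c=((p-\lambda)/(p-\sigma))^2\le4$.

(c) For $\sigma=\lambda/2$ and $\sigma'=\lambda$ we have $c=4$. By Step 3, some fork of height zero has
$$\Delta:=\mathcal E_\infty(\lambda,m')-\mathcal E_\infty(\lambda/2,m)>0.$$
For $\sigma'=0$ we have $\kappa'>\kappa$. By (10), a second, high fork ladder makes $\mathcal E_\infty(0,m')/\mathcal E_\infty(\lambda/2,m)$ as large as we wish. Scale its rewards so that the denominator is $\Delta/2$.

Take the disjoint union of the two ladders, with $w$ the sum of their starting indicators. The two estimation errors are independent and centered, so their mean squares add. Both competitors lose for large $K$.

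(d) Here $\theta=1+B/m'$ with $B=\eta(\sigma'-\lambda)^2/\lambda^2$. The left side of (11) increases in $m'$ and the right side decreases. Take logarithms and substitute $m'=\lceil(1\pm\varepsilon)BH/\log H\rceil$. For large $H$, the condition holds with the plus sign and fails with the minus sign. ∎

## 5 Choosing the Degree of Sampling

Theorem 1 bounds the possible gain. In this section we show that some gain is present on every non-degenerate finite-horizon problem, and that schedules escape the bound.

### 5.1 Fixed σ

Call a state *inner* if it can be entered from some pair. Call a pair $x$ *noisy* if
$$\tau_\infty(x):=\operatorname{Var}_x[R_0+\gamma\bar q^\pi(S_1)]>0.$$
Define
$$L(\sigma)=\lim_{k\to\infty}\mathbb E\|Q_k-q^\pi\|^2,\qquad J^\sigma=\gamma^2\lambda^2P+\frac1m\sum_{i\ge0}W_i^\sigma .$$
We say that $\sigma$ is *stable* if $J^\sigma$ has spectral radius less than one. This always holds in an acyclic MDP, where $J^\sigma$ is nilpotent. In any episodic MDP it holds for all sufficiently large $m$.

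**Theorem 2 (An intermediate value is optimal).**

*(a) In any episodic MDP, suppose that $\sigma=0$ is stable and that a trajectory from some inner decision state can contain a noisy pair. Then $L'(0)<0$.*

*(b) In a layered MDP, suppose that $q^\pi(s,\cdot)$ is non-constant at some inner state. Then $L'(\sigma)>0$ on $[\lambda,1]$.*

*When both sets of assumptions hold, every minimizer of $L$ on $[0,1]$ lies in $(0,\lambda)$.*

*Proof.* **Step 1: The limit.** Equation (4) determines $v_k$ recursively. It is a convolution equation with a nonnegative matrix kernel of total mass $J^\sigma$. For stable $\sigma$, its Neumann series has total mass $(I-J^\sigma)^{-1}$. By dominated convergence,
$$v_k\to v_\infty=(I-J^\sigma)^{-1}b^\sigma_\infty,\qquad b_\infty^\sigma(x)=\tau_\infty(x)+\gamma^2\sigma^2\mathbb E_x|q^\pi|_{S_1}^2.$$
By (2), $L$ is a linear combination of the $v_\infty(y)$ with positive coefficients independent of $\sigma$. The entries of $J^\sigma$ are quadratic in $\sigma$, so stability is an open condition and
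$$\partial_\sigma v_\infty=(I-J^\sigma)^{-1}\big[\partial_\sigma b^\sigma_\infty+(\partial_\sigma J^\sigma)v_\infty\big],\tag{14}$$
where $(I-J^\sigma)^{-1}\ge I$ entrywise.

**Step 2: Part (a).** Let $N\to\infty$ in (7) and differentiate at zero:
$$\partial_\sigma\sum_i|(D_\sigma\phi^y)_i|_s^2\,\Big|_{\sigma=0}=-2p\sum_i|(\phi^y)^-_i|_s^2-\frac p2|\mathbf 1_y|_s^2 .$$
Thus $\partial_\sigma J^\sigma(x,y)\le0$ at zero, strictly if $P(x,y)>0$ and $\pi_y<1$. By assumption, some such $y$ is noisy or leads to a noisy pair. Since $J^0\ge\gamma^2\lambda^2P$, it has $v_\infty(y)>0$. Also $\partial_\sigma b^\sigma_\infty=0$ at zero. Equation (14) gives $L'(0)<0$.

**Step 3: Part (b).** Fix $s$ and $y$. In a layered MDP, at most one $j\ge0$ makes $P^j\mathbf 1_y$ nonzero at $s$. Both $\Phi^i$ and $M\Phi^i$ are polynomials in $P$ with nonnegative coefficients. Hence $|(D_\sigma\phi^y)_i|_s^2$ is either zero or of the form
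$$\big((\sigma-\lambda)\beta+\lambda\tilde\beta\big)^2|P^j\mathbf 1_y|_s^2,\qquad \beta,\tilde\beta\ge0 .$$
So $\partial_\sigma J^\sigma\ge0$ for $\sigma\ge\lambda$. By assumption, $\partial_\sigma b_\infty^\sigma$ is nonnegative and nonzero there. Equation (14) gives $L'(\sigma)>0$. ∎

**Remark 2.** If no pair is noisy and $\sigma=0$ is stable, then $L(0)=0$ and pure expectation is optimal. This covers environments whose rewards and transitions are determined by the action. It is consistent with the random-walk experiment of Yang et al. [2018].

### 5.2 Dynamic σ

**Theorem 3 (Unbounded gain from one switch).** *Fix $\lambda<1$, $\alpha$, $\gamma$, $m$ and $C>1$. There are a layered MDP, a vector $w$ and integers $k_0<K$ with the following property. Let $\mathcal E_K^{\rm dyn}$ be the error with batch size $m$ when $\sigma_k=\lambda$ for $k<k_0$ and $\sigma_k=0$ afterward. Then*
$$\mathcal E_K(\sigma',m')>C\,\mathcal E_K^{\rm dyn}\qquad\text{for all }\sigma'\in[0,1]\text{ and }m'\le Cm.$$

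*Proof.* We use the disjoint union of two fork ladders, whose errors add as in Corollary 1(c).

**Step 1: A ladder that defeats $\sigma'\le\lambda/2$.** By Lemma 4 there is a nonzero signal $\phi\in\ell^2$. Let $\phi_j$ be its first nonzero term and put $\beta=(p\phi_j/2)^2$. Then $(D_{\sigma'}\phi)_{j-1}^2=\beta$ for every $\sigma'$.

For $\sigma'\le\lambda/2$, $m'\le Cm$ and $n\ge2$, we have $\kappa'(1-1/n)\ge\kappa_*:=\eta/(8Cm)$. In (9), keep only this one term of $v^{(h)}$, use the coefficient $\kappa_*$, and replace $m'$ by $Cm$. This gives a lower bound on $\mathcal E_K(\sigma',m')$ that is independent of $\sigma'$, $m'$ and $n$. As $K\to\infty$, the bound tends to
$$\frac{\eta\gamma^2\beta}{Cm}(\gamma\lambda)^{2h}(1+\kappa_*)^h .$$
Put $e_h=\frac{\eta\gamma^2}m(\gamma\lambda)^{2h}\|D_\lambda\phi\|^2$, and choose $h$ so that this limit exceeds $3Ce_h$.

By (10), we can choose $n$ with $\mathcal E_\infty(\lambda,m)<2e_h$. We can then choose $k_0$ with $\mathcal E_\infty^{\rm dyn}<2e_h$, by dominated convergence. Indeed, the dynamic variances agree with those for $\sigma=\lambda$ before $k_0$. They are bounded by the summable solution of (9) with $\kappa=\eta/m$ and $v^{(h)}=\gamma^2[(D_0\phi)^2+(D_\lambda\phi)^2]$.

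**Step 2: A ladder that defeats $\sigma'\ge\lambda/2$.** Take height zero and a single reward $r_0=\varepsilon>0$. The signal is $\psi_k=\varepsilon(1-\rho^k)$, and
$$(D_\sigma\psi)_k=\varepsilon\big[\sigma(1-\rho^k)+\lambda\rho^k\big].$$
Along the schedule this sequence is square summable. Choose $\varepsilon$ so that the total dynamic error on this ladder is below $e_h$. For $\sigma'\ge\lambda/2$, every term is at least $\varepsilon\lambda/2$, and so
$$\mathcal E_K(\sigma',m')\ge\frac{K(\alpha\gamma\varepsilon\lambda)^2}{4Cm}.$$

For large $K$, every fixed $\sigma'$ therefore has error above $3Ce_h$ on the union. The schedule has error below $3e_h$. ∎

## 6 On-line Implementation

We now consider Algorithm 1 of Yang et al. [2018] with $\lambda=1$, a fixed policy $\mu=\pi$ and a constant step size. It follows one trajectory at a time and resets its trace $Z$ to zero between episodes. At each step it computes $\delta_t$ and then sets
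$$Z\leftarrow\gamma Z+\mathbf 1_{X_t},\qquad Q\leftarrow Q+\alpha\delta_tZ.$$
Assume that episodes are independent and identically distributed, and visit each pair $x$ with probability $\nu(x)>0$. In this section $Q_k$ is the table after $k$ episodes, and $Q_0$ is any fixed table.

**Theorem 4 (On-line comparison).** *On an acyclic MDP, $u_{\sigma,\alpha}(x)=\lim_k\mathbb E[(Q_k(x)-q^\pi(x))^2]$ exists and is the solution of*
$$u(x)=\eta\tau_\infty(x)+\gamma^2\eta\sigma^2\mathbb E_x|q^\pi|_{S_1}^2+\gamma^2\sum_yP(x,y)\big[1+\eta(1-\sigma)^2(1-\pi_y)\big]u(y).\tag{15}$$
*For $0<\sigma<1$, we have $u_{\sigma',\alpha'}\le u_{\sigma,\alpha}$ entrywise on every acyclic MDP if and only if*
$$\frac\eta{\eta'}\ge\max\Big\{\Big(\frac{\sigma'}\sigma\Big)^2,\Big(\frac{1-\sigma'}{1-\sigma}\Big)^2\Big\},\qquad\text{where }\eta'=\frac{\alpha'}{2-\alpha'}.\tag{16}$$
*In particular, the nearer extreme $\sigma'\in\{0,1\}$ with step size $\alpha/4$ has no larger long-run error than $\sigma$ with step size $\alpha$.*

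*Proof.* **Step 1: The limit.** No state repeats, so each $\delta_t$ uses only entries that have not yet changed in the current episode. Each visited pair thus receives the total update $\alpha(G-Q_k(x))$, where $G$ is computed from $Q_k$. Since $\lambda=1$, this return has conditional mean $q^\pi(x)$.

Put $e_k=Q_k-q^\pi$. Distinct pairs $y,y'$ at one state are never visited in the same episode. Therefore
$$\begin{aligned}
\mathbb Ee_{k+1}(x)&=(1-\alpha\nu(x))\,\mathbb Ee_k(x),\\
\mathbb E[e_{k+1}(y)e_{k+1}(y')]&=(1-\alpha\nu(y)-\alpha\nu(y'))\,\mathbb E[e_k(y)e_k(y')],\\
\mathbb E[e_{k+1}(x)^2]&=(1-\alpha(2-\alpha)\nu(x))\,\mathbb E[e_k(x)^2]+\alpha^2\nu(x)v_k(x).
\end{aligned}$$
The first two quantities tend to zero. The third tends to $\eta\lim_kv_k(x)$ whenever that limit exists.

In (5) we now have $U=q^\pi$. Its first term is $\tau_\infty(x)$, and its second involves $|\sigma q^\pi-(1-\sigma)e_k|_s^2$. Once the limits $u(s,\cdot)$ exist, the expectation of this expression tends to
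$$\sigma^2|q^\pi|_s^2+(1-\sigma)^2\sum_a\pi(a|s)(1-\pi(a|s))\,u(s,a).$$
Backward induction gives existence of all the limits, and (15).

**Step 2: The comparison.** The solution of (15) is nondecreasing in each of $\eta$, $\eta\sigma^2$ and $\eta(1-\sigma)^2$. The maximum in (16) is at least one, so under (16) none of these three numbers increases. This proves sufficiency.

For necessity, a fork of height zero with the single reward $r_0=1$ has $u(x_0)=\gamma^2\eta\sigma^2$. A coin ladder of width two has
$$u(x_0)=\eta\gamma^{2h}\big[1+\eta(1-\sigma)^2/2\big]^h.$$
The first example forces $\eta'\sigma'^2\le\eta\sigma^2$. The second, as $h\to\infty$, forces $\eta'(1-\sigma')^2\le\eta(1-\sigma)^2$.

Finally, $\alpha'=\alpha/4$ gives $\eta'\le\eta/4$, and the maximum in (16) is at most four for the nearer extreme. ∎

**Remark 3.** By (6), equation (15) also gives the long-run error of phased learning with $\lambda=m=1$. On acyclic MDPs, Theorem 2 therefore applies to on-line $Q(\sigma,1)$.

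## 7 Example

Take a ladder of height eight and width two, with $\gamma=\lambda=1$ and $\alpha=1/3$. Let the two final actions terminate with rewards of means $+1$ and $-1$, each of variance one. Equation (15) gives the long-run on-line error
$$u(x_0)=\tfrac15(\sigma^2+a)\,a^7,\qquad a=1+(1-\sigma)^2/10 .$$

| $\sigma$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $u(x_0)$ | 0.429 | 0.328 | **0.303** | 0.328 | 0.400 |

Full sampling pays for the difference between the final actions. Pure expectation removes that cost, but passes on the noise of the table at each of the eight decisions.

## 8 Conclusion

We determined the exact worst-case sample cost of replacing one degree of sampling by another in phased $Q(\sigma,\lambda)$. The natural reference values are $0$ and $\lambda$. On non-degenerate finite-horizon problems, the best long-run value lies strictly between them, and it saves at most a factor of four over the better of the two. A dynamic $\sigma$ has no such bound.

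All results concern tabular on-policy evaluation, so they do not cover control experiments such as mountain car. The phased lower bounds compare equal step sizes and measure error at chosen starting pairs. We do not know whether a constant-factor comparison holds for MDPs with cycles, or for the on-line algorithm with $\lambda<1$.

## References

- B. Daley and I. Chan. Adaptive tree backup algorithms for temporal-difference reinforcement learning. arXiv:2206.01896, 2022.
- K. De Asis, J. F. Hernandez-Garcia, G. Z. Holland and R. S. Sutton. Multi-step reinforcement learning: A unifying algorithm. *AAAI*, 2018.
- K. De Asis and R. S. Sutton. Per-decision multi-step temporal difference learning with control variates. *UAI*, 2018.
- A. Harutyunyan, M. G. Bellemare, T. Stepleton and R. Munos. Q(λ) with off-policy corrections. *ALT*, 2016.
- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
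- M. Kearns and S. Singh. Bias-variance error bounds for temporal difference updates. *COLT*, 2000.
- T. Kozuno, Y. Tang, M. Rowland, R. Munos, S. Kapturowski, W. Dabney, M. Valko and D. Abel. Revisiting Peng's Q(λ) for modern reinforcement learning. *ICML*, 2021.
- H.-R. Pan and B. Schölkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026.
- S. Singh and P. Dayan. Analytical mean squared error curves for temporal difference learning. *Machine Learning*, 32, 1998.
- H. van Seijen, H. van Hasselt, S. Whiteson and M. Wiering. A theoretical and empirical analysis of Expected Sarsa. *ADPRL*, 2009.
- L. Yang, M. Shi, Q. Zheng, W. Meng and G. Pan. A unified approach for multi-step temporal-difference learning with eligibility traces in reinforcement learning. arXiv:1802.03171, 2018.
- L. Yang, Y. Zhang, J. Wen, Q. Zheng, P. Li and G. Pan. Expected Sarsa(λ) with control variate for variance reduction. arXiv:1906.11058, 2019.
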